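# On Reverse Pinsker Inequalities for Sums of Bernoulli Random Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ and $Q$ be the laws of two sums of $n$ independent Bernoulli random variables with success probabilities in $[a,b]$, where $0<a<b<1$, and suppose that their $L_1$ distance $|P-Q|$ is at most 1. We ask which power of $|P-Q|$ bounds the relative entropy $D(P\|Q)$ up to a constant independent of $n$. The best exponent always lies strictly between 1 and 2. For $b\le 1/5$ it equals
$$1+\frac{\operatorname{arsinh}\sqrt{a(1-b)/(b-a)}}{\operatorname{arsinh}\sqrt{(1-b)/(b-a)}},$$
and the resulting inequality is tight up to a factor depending only on $a$ and $b$. For the interval $[a,1-a]$ the best exponent is $1+\Theta(\sqrt a)$. These results extend to Rényi divergences of positive order up to some $\alpha_0(a,b)>1$, and fail for large orders.

## I. Introduction

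For probability measures $P,Q$ on a finite set, write
$$D(P\|Q)=\sum_k P(k)\log\frac{P(k)}{Q(k)},\qquad |P-Q|=\sum_k|P(k)-Q(k)|$$
for the relative entropy and the total variation distance. Logarithms are natural. Pinsker's inequality $D(P\|Q)\ge\frac12|P-Q|^2$ can be reversed only under additional hypotheses.

A bounded likelihood ratio gives a linear upper bound on $D(P\|Q)$, whose best constant is known [1]–[4]. A positive minimal mass $Q_{\min}$ gives a quadratic one. Sharpening a result of Csiszár and Talata [5], Sason [1] proved that
$$D(P\|Q)\le\log\Bigl(1+\frac{|P-Q|^2}{2Q_{\min}}\Bigr).\tag{1}$$

In [1, Section IV-B], bounds of this type are applied to sums of independent Bernoulli variables, one summand at a time. The outcome depends on the distances between the summands, although the sums can be much closer than their summands. Applying the bounds to the sums themselves gives constants that grow with the number $n$ of summands, since $Q_{\min}$ is exponentially small and the likelihood ratio can be exponentially large. This raises the question of whether the sums satisfy a reverse Pinsker inequality uniformly in $n$.

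Fix $0<a<b<1$. Let $\mathcal S_n(a,b)$ be the set of laws of sums of $n$ independent Bernoulli variables with parameters in $[a,b]$. Let $\theta^*(a,b)$ be the supremum of those $\beta$ for which some constant $C$ satisfies
$$D(P\|Q)\le C\,|P-Q|^\beta\quad\text{for all }n\text{ and all }P,Q\in\mathcal S_n(a,b)\text{ with }|P-Q|\le1.\tag{2}$$
Two different binomial laws with $n\to\infty$ show that $|P-Q|$ must be kept away from 2. Define
$$\theta(a,b)\triangleq1+\frac{\operatorname{arsinh}(S\sqrt a)}{\operatorname{arsinh}S}\in(1,2),\qquad S\triangleq\sqrt{\frac{1-b}{b-a}}.\tag{3}$$

We prove that $1<\theta^*(a,b)\le\theta(a,b)$ for every interval. The main result is that, for $b\le\frac15$, inequality (2) holds with $\beta=\theta(a,b)$ itself. Some restriction on the interval is needed for this, as an example shows. The exact exponent for intervals that meet $(\frac15,\frac45)$ is not determined here.

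Several earlier results are related.

- Marsiglietti and Pandey [6, Theorem 3.10] bound $D(P\|Q)$ by $C|P-Q|\log^2(C/|P-Q|)$ for centered discrete log-concave $P$. Their constant depends on the variance of $P$ and on a lower bound for $Q$, and they ask whether the power can be raised in their setting.
- Bobkov, Chistyakov and Götze [7] give two-sided estimates for divergences of a Bernoulli sum from a Poisson law.
- Kontorovich [8] finds the order of $|P-Q|$ for two Bernoulli sums whose parameters are ordered coordinatewise.
- The closest analogue is due to Jung and Gao [9]. For Gaussian location mixtures with mixing laws on a fixed compact set, they obtain the exponent $2-o(1)$ and show that the $o(1)$ is needed. For Bernoulli sums the loss turns out to be a fixed power.

Diakonikolas, Kane and Stewart [10] compared Bernoulli sums through the logarithms of their generating functions, and used Chebyshev nodes to produce exponentially close pairs. Our extremal pairs replace their polynomials by the classical Chebyshev–Markov rational functions [11]. Interpolation bounds for generating functions were used to find statistical exponents by Polyanskiy, Suresh and Wu [12]. The standard facts about Green functions and harmonic measure used below, including the two-constants theorem, are in [13].

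Section II collects the tools, and Section III constructs the extremal pairs. Section IV proves the sharp inequality. Section V treats arbitrary intervals, and Section VI treats Rényi divergences.

## II. Generating Functions of Two Close Bernoulli Sums

Throughout, $P,Q\in\mathcal S_n(a,b)$ have parameters $p_i,q_i$, and
$$J=[a,b],\quad d=b-a,\quad\theta=\theta(a,b),\quad\varepsilon=|P-Q|>0,\quad L=\log(1/\varepsilon).$$
Positive constants $c,C$, and the meaning of "small $\varepsilon$", may depend on $a,b$ and on previously fixed constants. They never depend on $n,P,Q$. We write
$$D_\alpha(P\|Q)=\frac1{\alpha-1}\log\sum_k P(k)^\alpha Q(k)^{1-\alpha},\qquad \chi^2(P,Q)=\sum_k\frac{(P(k)-Q(k))^2}{Q(k)},$$
with $D_1=D$. Recall that $D_\alpha$ is non-decreasing in $\alpha$ and that $D_2\le\chi^2$ [14].

### A. Reduction to Short Sums

**Proposition 1.** There is $\alpha_0=\alpha_0(a,b)\in(1,2]$ such that $D_{\alpha_0}(P\|Q)\le C$ whenever $\varepsilon\le1$. Moreover, for each $\delta\in(0,1)$ there is $C_0$ such that $D_{\alpha_0}(P\|Q)\le\varepsilon^{2-\delta}$ whenever $\varepsilon$ is small and $n\ge C_0L$.

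The proof is in the Appendix. Call a pair *short* if $\varepsilon$ is small and $n\le C_0L$. To prove $D\le D_{\alpha_0}\le C\varepsilon^\beta$ for all $\varepsilon\le1$, where $1<\beta<2$, it therefore suffices to prove $\chi^2\le C\varepsilon^\beta$ for short pairs.

### B. Recovering the Probabilities

Let $G_P(z)=\prod_i(1-p_i+p_iz)$, define $G_Q$ likewise, and put
$$R=G_P-G_Q,\qquad\Psi(z)=\frac{|R(z)|^2}{G_Q(|z|^2)}.$$
Then $|R|\le\varepsilon$ on the unit circle.

For $t=e^s$, the tilted law $Q_t(k)=Q(k)t^k/G_Q(t)$ is a Bernoulli sum with parameters $\tilde q_i=q_it/(1-q_i+q_it)$. With $K(s)=\log G_Q(e^s)$, its mean is $K'(s)$, its variance is $K''(s)$, and $|K'''|\le K''$. We have
$$\frac{|G_Q(te^{iy})|^2}{G_Q(t)^2}=\prod_i\bigl(1-4\tilde q_i(1-\tilde q_i)\sin^2(y/2)\bigr).$$
Hence $|G_Q(te^{iy})|$ decreases in $|y|\le\pi$, and
$$e^{-K''(s)y^2}\le\frac{|G_Q(te^{iy})|}{G_Q(t)}\le e^{-K''(s)y^2/5}.\tag{4}$$
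The left inequality holds for $|y|\le1$ and the right one for $|y|\le\pi$. Analogous statements hold for $P$.

For $0<k<n$, let $t_k$ be such that $Q_{t_k}$ has mean $k$. An integer mean of a Bernoulli sum is a mode [15]. The variance is at most $n-k$, so Chebyshev's inequality gives $Q_{t_k}(k)\ge1/(7\sqrt{n-k})$. Cauchy's formula on the circles of radii $t_k$ and $\sqrt{t_k}$ yields
$$\Bigl|\frac{P(k)}{Q(k)}-1\Bigr|\le\frac{7\sqrt n}{2\pi}\int_{-\pi}^{\pi}\frac{|R(t_ke^{iy})|}{G_Q(t_k)}\,dy,\tag{5}$$
$$\frac{(P(k)-Q(k))^2}{Q(k)}\le7\sqrt{n-k+1}\,\max_{|z|^2=t_k}\Psi(z).\tag{6}$$
Both remain true for $k=0,n$, with $t_0=0$ and $t_n=\infty$ understood as limits.

### C. Two Slit Domains

Put $x=1/(1-z)$. A function of either variable is also regarded as a function of the other. Since $1-p+pz=1-p/x$, the zeros of $G_Q$ lie at $x=q_i$. The region $|z|>1$ becomes the half-plane $H=\{\operatorname{Re}x<\frac12\}$. A direct calculation gives
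$$\Phi(x)\triangleq\frac{|G_Q(z)|^2}{G_Q(|z|^2)}=\prod_i\Phi_{q_i}(x),\qquad\Phi_p(x)\triangleq\Bigl(1+\frac{p(1-p)}{|x-p|^2}\Bigr)^{-1}.\tag{7}$$
At a point $x=\frac12+iy$ of $\partial H$,
$$|G_Q|^2=\Phi\ge\Bigl(1+\frac1{4y^2}\Bigr)^{-n}\ge e^{-n/(4y^2)}.\tag{8}$$

The first domain is $\Omega=\hat{\mathbb C}\setminus J$. It is the conformal image of the disc $|\xi|<1$ under $x=\frac{a+b}2+\frac d4(\xi+\xi^{-1})$. Let $g$ be its Green function and $\nu_u$ its harmonic measure at $u$. Then $\nu\triangleq\nu_\infty$ is the arcsine law on $J$.

The map $\sqrt{(x-a)/(x-b)}$ takes $\Omega$ onto the right half-plane. It gives $\Gamma\triangleq g(\infty,1)=2\operatorname{arsinh}S$ and, for $u\le0$,
$$g(u,1)=2\operatorname{artanh}\Bigl(\kappa_u\tanh\frac\Gamma2\Bigr)=2\operatorname{arsinh}\Bigl(S\sqrt{\frac{a-u}{1-u}}\Bigr),\qquad\kappa_u\triangleq\sqrt{\frac{a-u}{b-u}}.\tag{9}$$
Thus $\theta=1+g(0,1)/\Gamma$. The convexity of artanh and the formula $d\nu_u/d\nu\,(p)=\sqrt{(a-u)(b-u)}/(p-u)$ give
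$$g(u,1)\le\kappa_u\Gamma,\qquad\kappa_u\,\nu\le\nu_u\le\sqrt{b/a}\;\nu.\tag{10}$$

Using principal logarithms, define analytic functions on $\Omega$ by
$$\phi=\sum_i\log\frac{x-p_i}{x-q_i},\qquad\psi=\tanh\frac{\phi}{4n}.$$
Then $R=G_Q(e^\phi-1)$ and $\phi(\infty)=0$. Since $|\operatorname{Im}\phi|<\pi n$, we have $|\psi|<1$. Also, $|\phi|\le1$ implies $|\psi|\le|\phi|/(2n)$, and $|\psi|\le\frac12$ implies $|\phi|\le8n|\psi|$.

Let $\varepsilon<\frac12$. The part of $\partial H\setminus J$ where $|G_Q|\ge2\varepsilon$ is connected and contains $\infty$. On it $|e^\phi-1|\le\varepsilon/|G_Q|\le\frac12$, and so $|\phi|\le2\varepsilon/|G_Q|$. Consequently, on $\partial H\setminus J$,
$$|\psi|\le\frac{2\varepsilon}{|G_Q|}\ \text{ everywhere},\qquad|\psi|\le\frac{\varepsilon}{n|G_Q|}\ \text{ where }|G_Q|\ge2\varepsilon.\tag{11}$$

For $Y\ge0$, let $E_Y=\{\frac12+iy:|y|\ge Y\}\cup\{\infty\}$. The second domain is $U_Y=\hat{\mathbb C}\setminus E_Y$ for $Y>0$, with $U_0=H$. Let $g_Y$ be its Green function, extended by zero, and let $\pi^Y_x$ be its harmonic measure at $x$. For $Y>0$, put
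$$V_Y(x)=\int g_Y(x,p)\,d\nu(p),\qquad v_Y=\min_JV_Y>0.$$
Suppose that $0<\eta\le1$, that $h\ge0$ is continuous on the sphere and harmonic in $U_Y$, and that $\log|\psi|\le\log\eta+h$ on $E_Y$. Then
$$\log|\psi|\le(1-V_Y/v_Y)\log\eta+h\quad\text{in }\Omega.\tag{12}$$
This follows from the maximum principle in $\Omega\setminus E_Y$, because the right side is non-negative on $J$.

**Lemma 1.** Let $p\in J$ and $x\in U_Y$, where either $Y>0$, or $Y=0$ and $p<\frac12$. Put $\varrho=\operatorname{dist}(p,E_Y)$.

(i) $g_Y(x,p)\le\log(1+2\varrho/|x-p|)$.

(ii) If $g_Y(x,p)\ge\log2$, then $\int\log\Phi_p\,d\pi_x^Y\ge\log\Phi_p(x)$.

*Proof.* With $\tau=(\frac12-p)/\varrho\in(-1,1]$, consider
$$x=p+2\varrho\,\zeta N(\zeta),\qquad N(\zeta)=\frac{1-\tau\zeta}{1-\zeta^2}.\tag{13}$$
The point $\zeta=e^{i\vartheta}$ is sent to $\frac12+i\varrho(1-\tau\cos\vartheta)/\sin\vartheta$, and the unit disc is mapped conformally onto $U_Y$. Thus $g_Y(x,p)=-\log|\zeta|$, and (i) follows from $|N|\le1/(1-|\zeta|)$.

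On the unit circle $\operatorname{Re}N=\frac12$, so $|x-p|^{-2}=\operatorname{Re}(1/N)/(2\varrho^2)$ there. The function $1/N$ is bounded and analytic in the disc. Hence, for $0<|\zeta|\le\frac12$,
$$\int\frac{d\pi_x^Y(w)}{|w-p|^2}=\frac{\operatorname{Re}(1/N)}{2\varrho^2}\le\frac1{2\varrho^2|N|}=\frac{2|\zeta|^2|N|}{|x-p|^2}\le\frac1{|x-p|^2}.$$
By (7), $-\log\Phi_p(w)$ is concave and increasing in $|w-p|^{-2}$. Jensen's inequality now gives (ii), the case $x=p$ being trivial. ∎

**Lemma 2.** Short pairs satisfy the following.

(i) $|\phi|\le\varepsilon^c$ on each fixed compact subset of $\Omega$, with $c$ depending on that subset.

(ii) $\int_J\bigl|\log|G_P/G_Q|\bigr|\,d\nu\le C$.

*Proof.* For $Y=\sqrt{C_0}$, (8) and (11) give $|\psi|\le2\varepsilon^{7/8}$ on the fixed arc $E_Y$. The two-constants theorem and $n\le C_0L$ give (i).

For (ii), let $m(s)$ be the mean of $|\phi|$ over $|\xi|=e^{-s}$. It suffices to bound $M=m(0)$. If $p=\frac{a+b}2+\frac d2\cos\vartheta$, then
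$$x-p=\frac d{4\xi}(1-e^{i\vartheta}\xi)(1-e^{-i\vartheta}\xi).$$
So $\phi$ is a signed sum of $4n$ functions $\log(1-e^{i\vartheta}\xi)$, and $M<\infty$.

The mean of $|\partial_u^2\log(1-e^{-u}\xi)|$ over $|\xi|=1$ is $1/(2\sinh u)\le1/(2u)$. Apply the identity
$$f(0)-2f(s)+f(2s)=\int_0^{2s}\min\{u,2s-u\}f''(u)\,du$$
to $f(u)=\phi(e^{-u}\xi)$. Since $m$ is non-increasing, it gives $M\le4ns+3m(s)$.

By Hardy's convexity theorem [16], $\log m$ is convex. With (i), this gives $m(s)\le M^{1-s}\varepsilon^{cs}$ for $s\le1$. Take $s=(\log6)/(cL)$. If $M\ge1$, then $M\le4ns+M/2$, and so $M\le8ns\le C$. ∎

## III. Failure of the Quadratic Inequality

**Theorem 1.** Let $0<a<b<1$. For every $\varepsilon\in(0,b-a]$ there are $n$ and $P,Q\in\mathcal S_n(a,b)$, differing only at the points $n-1$ and $n$, such that $|P-Q|=\varepsilon$ and
$$D(P\|Q)\ge\sum_k\bigl(\sqrt{P(k)}-\sqrt{Q(k)}\bigr)^2\ge c\,\varepsilon^{\theta(a,b)}.$$
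In particular, $\theta^*(a,b)\le\theta(a,b)<2$.

The proof rests on the following construction.

**Lemma 3.** Let $A(z)$ be a real polynomial of degree $m$ with $A(1)=1$. Suppose that its zeros correspond to points of $\Omega$, with disc coordinates $\xi_1,\dots,\xi_m$. Put
$$B(\xi)=\xi\prod_j\frac{\xi-\xi_j}{1-\xi_j\xi},\qquad\lambda=\prod_j(-\xi_j).$$
Then, for $-1\le s\le1$,
$$G^{(s)}(z)=\frac{d\lambda}4(1-z)A(z)\bigl(B+B^{-1}+2s\bigr)\tag{14}$$
is the generating function of a law in $\mathcal S_{m+1}(a,b)$.

*Proof.* The $\xi_j$ are closed under conjugation, so $B$ is a Blaschke product. Since $B(1/\xi)=1/B(\xi)$, the function $B+B^{-1}$ is rational in $x$. Its poles cancel the zeros of $(1-z)A(z)$ exactly. It is asymptotic to $4x/(d\lambda)$ as $x\to\infty$, so $G^{(s)}(1)=1$.

If $B+B^{-1}+2s=0$, then $|B|=1$, and hence $x\in J$. In particular this factor is finite and non-zero at $x=0$, that is, at $z=\infty$. So $G^{(s)}$ is a polynomial of degree $m+1$ whose zeros all correspond to points of $J$. ∎

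*Proof of Theorem 1.* The first inequality is the standard comparison with the Hellinger distance. Write $\varepsilon=s\,d\,e^{-m\Gamma}$ with an integer $m\ge0$ and $e^{-\Gamma}<s\le1$. Take $A(z)=z^m$, whose zeros lie at $x=1$, so that $|\lambda|=e^{-m\Gamma}$.

Let $n=m+1$, $G_P=G^{(s)}$ and $G_Q=G^{(0)}$. Then $R=\pm\frac\varepsilon2(1-z)z^{n-1}$. At $x=0$ we have $|B|=|\xi(0)|e^{-mg(0,1)}$, so (14) gives
$$\max\{P(n),Q(n)\}\le Ce^{-m(\Gamma-g(0,1))}\le C\varepsilon^{2-\theta}.$$
Therefore $\bigl(\sqrt{P(n)}-\sqrt{Q(n)}\bigr)^2\ge c\,\varepsilon^2/\varepsilon^{2-\theta}$. ∎

## IV. A Sharp Reverse Pinsker Inequality for Success Probabilities up to 1/5

### A. Main Result and Proof

**Theorem 2.** Let $0<a<b\le\frac15$. There is $C=C(a,b)$ such that, for all $n$ and all $P,Q\in\mathcal S_n(a,b)$ with $|P-Q|\le1$,
$$D(P\|Q)\le C\,|P-Q|^{\theta(a,b)}.$$
By Theorem 1, this is tight up to the constant, and $\theta^*(a,b)=\theta(a,b)$.

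*Proof.* Consider a short pair. We bound $\Psi$ separately on the set
$$W=\{x\in H:\ g_0(x,p)\ge\log2\text{ for all }p\in J\},\qquad g_0(x,p)=\log\Bigl|\frac{1-x-p}{x-p}\Bigr|,$$
and on its complement. Since $g_0\ge\log3$ on $J\times J$, the set $W$ contains a neighborhood of $J$. Write $\pi_x=\pi^0_x$.

*Step 1: two positive measures.* Fix $x\in W$. Put $r=|z|\in(1,\infty]$ and $x_*=1/(1-r^2)\le0$, with limits understood when $r=\infty$. By (9),
$$\gamma\triangleq\frac{g(x_*,1)}\Gamma=\frac{\operatorname{arsinh}\bigl(S\sqrt{a+(1-a)r^{-2}}\bigr)}{\operatorname{arsinh}S}\ge\theta-1+\frac c{r^2}.\tag{15}$$
Define measures on $J$ and $\partial H$, respectively, by
$$\sigma=\nu_{x_*}-\gamma\nu,\qquad\omega=2\pi_x-\int\pi_p\,d\sigma(p).$$
Their masses are $1-\gamma$ and $1+\gamma$. By (10), $0\le\sigma\le\sqrt{b/a}\,\nu$. We claim that $\omega\ge0$ as well.

The ratio $\operatorname{arsinh}(S/r)/\operatorname{arsinh}S$ increases with $S$, because $\log\operatorname{arsinh}S$ is concave in $\log S$. Since $S\ge2$,
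$$\gamma\ge\frac{\operatorname{arsinh}(2/r)}{\operatorname{arsinh}2}.$$
The right side equals $\frac13$ at $r=4$. Harnack's inequality reads $\pi_{x'}\le\coth\bigl(g_0(x,x')/2\bigr)\pi_x$.

- If $r\le4$, then $\sigma(J)\le\frac23$ and $\pi_p\le3\pi_x$ for $p\in J$. So $\omega\ge0$.
- If $r>4$, concavity of arsinh gives $\gamma\ge4/(3r)$. Also $\pi_p\le\pi_0/(1-2p)\le\frac53\cdot\frac{r+1}{r-1}\,\pi_x$. It remains to check that $\frac53(1-\frac4{3r})\frac{r+1}{r-1}\le2$. This is equivalent to $3r^2-13r+20\ge0$, which always holds.

*Step 2: the bound on $W$.* Let
$$\mathcal L(u)=2u(x)-\int u\,d\sigma-\int u\,d\omega.$$
This functional vanishes on Poisson integrals in $H$. If $F\not\equiv0$ is rational with no poles in $H$, then $\log|F|+\sum_\zeta g_0(\cdot,\zeta)$ is such an integral, where $\zeta$ runs over the zeros of $F$ in $H$. Hence
$$\mathcal L(\log|F|)=\sum_\zeta\Theta(\zeta),\qquad\Theta(\zeta)\triangleq\int g_0(p,\zeta)\,d\sigma(p)-2g_0(x,\zeta).\tag{16}$$

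We show that $\Theta\le0$. For $p\in J$, let $u_p(w)=\log|(w-p)/(w-1)|$. The function $u_p-g(\cdot,1)$ is the Poisson integral in $\Omega$ of $u_p|_J$. So, by the choice of $\gamma$,
$$\int u_p\,d\sigma=u_p(x_*)-g(x_*,1)+\gamma\Gamma=\log\frac{1-p+pr^2}{r^2}.\tag{17}$$
Also $u_p(x)=\log(|1-p+pz|/r)$, and $u_p=\frac12\log\Phi_p\le0$ on $\partial H$. Therefore
$$\Theta(p)\overset{(a)}=\log\Phi_p(x)-\frac12\int\log\Phi_p\,d\omega\overset{(b)}\le\log\Phi_p(x)-\int\log\Phi_p\,d\pi_x\overset{(c)}\le0.$$
Here (a) combines (17) with (16) applied to $u_p$, (b) uses $\omega\le2\pi_x$, and (c) is Lemma 1(ii). The function $\Theta$ is upper semicontinuous in $H$, is subharmonic in $H\setminus J$, and tends to zero at $\partial H$. So $\Theta\le0$ throughout $H$.

Now apply (16) to $R/z^n$, which in the half-plane variable is
$$F(w)=\frac{\prod_i(w-p_i)-\prod_i(w-q_i)}{(w-1)^n}.$$
On $\partial H$ we have $|F|\le\varepsilon$. On $J$ we have $\log|F|\le\sum_iu_{q_i}+\log2+\bigl|\log|G_P/G_Q|\bigr|$. The positivity of $\sigma$ and $\omega$, together with (17) and Lemma 2(ii), gives
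$$2\log\frac{|R(z)|}{r^n}\le(1+\gamma)\log\varepsilon+\log\frac{G_Q(r^2)}{r^{2n}}+C.$$
By (15),
$$\Psi(z)\le C\varepsilon^{\theta+c/|z|^2}\qquad(x\in W).\tag{18}$$

*Step 3: the bound off $W$.* Let $x\notin W$. We may assume $x\ne\infty$, since $R$ vanishes at $z=1$. By (13), $\min_{p\in J}g_Y(x,p)$ is continuous in $Y\ge0$. It is less than $\log2$ at $Y=0$ and tends to infinity with $Y$. Choose $Y>0$ for which it equals $\log2$, and let the minimum be attained at $p_0$.

Let $h$ be the harmonic extension to $U_Y$ of $-\log|G_Q|$ on $E_Y$. Lemma 1(ii) gives $2h(x)\le-\log\Phi(x)$. From (11) and (12),
$$\Phi(x)|\psi(x)|^2\le(2\varepsilon)^{2-2V_Y(x)/v_Y}.\tag{19}$$
Three estimates show that this exponent exceeds $\theta$. Put $\Delta=5d\le1$.

First, the hyperbolic distance in $U_Y$ is $\log\coth(g_Y/2)$, so the distance from $x$ to $p_0$ is $\log3$. For $p\in J$ and $u=|p-p_0|\le\frac15$, the distance from $p$ to $p_0$ is at most its value in $H$, which is $\bigl|\log\frac{1-2p}{1-2p_0}\bigr|\le\log(1+\frac{10}3u)$. The triangle inequality, followed by convexity in $u$, gives
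$$g_Y(x,p)\le\log\frac{6+5u}{3-5u}\le\log2+5u\log\frac74.$$
Since $\int|p-p_0|\,d\nu(p)\le d/2$,
$$2V_Y(x)\le\log4+\Delta\log\tfrac74\le1.387+0.56\Delta.\tag{20}$$

Second, for $p,p'\in J$ we have $g_Y(p',p)\ge g_0(p',p)\ge\log\frac{3(1-p)}{4|p-p'|}$. Moreover,
$$\int\log|p-p'|\,d\nu(p)=\log\frac d4,\qquad\int\log(1-p)\,d\nu(p)=\log\frac d4+\Gamma.$$
As $\Gamma\ge2\operatorname{arsinh}2>2.88$ and $\log\frac43<0.288$,
$$v_Y\ge\Gamma-\log\tfrac43\ge0.9\,\Gamma.\tag{21}$$

Third, (3) can be rewritten as
$$e^{-(2-\theta)\Gamma/2}=\frac{\sqrt{1-b}\,\sqrt a+\sqrt{1-a}\,\sqrt b}{\sqrt{1-b}+\sqrt{1-a}}.\tag{22}$$
The weight of $\sqrt a$ in this average is at least $0.47$. By convexity of the square, $e^{-(2-\theta)\Gamma}\le b-0.47d\le(1-0.47\Delta)/5$. Hence
$$0.9(2-\theta)\Gamma\ge1.448+0.423\Delta+0.099\Delta^2.\tag{23}$$

The right side of (23) exceeds that of (20) by $0.061-0.137\Delta+0.099\Delta^2>0.01$. With (21), this shows that the exponent in (19) is at least $\theta+0.01/\Gamma$.

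The complement of $W$ is relatively compact in $\Omega$, so $|\phi|\le1$ there by Lemma 2(i). Thus
$$\Psi=\Phi\,|e^\phi-1|^2\le Cn^2\,\Phi|\psi|^2\le Cn^2\varepsilon^{\theta+c}\qquad(x\notin W).\tag{24}$$

*Step 4: summation.* Since $n\le C_0L$, (18) and (24) give
$$\Psi(z)\le C\varepsilon^\theta\exp\Bigl(-\frac{cn}{1+|z|^2}\Bigr)\quad\text{for all }z.$$
By the definition of $t_k$,
$$n-k=\sum_i\frac{1-q_i}{1-q_i+q_it_k}\le\frac n{a(1+t_k)}.$$
So (6) yields $\chi^2(P,Q)\le C\varepsilon^\theta\sum_{j\ge0}\sqrt{j+1}\,e^{-cj}\le C\varepsilon^\theta$. Proposition 1 completes the proof. ∎

### B. Discussion

*Remark 1.* For success probabilities in $[0.1,0.2]$, the best exponent is
$$1+\frac{\log\sqrt5}{\log(3+2\sqrt2)}=1.4565\ldots$$
For fixed $b\le\frac15$, the exponent takes every value in $(1,2)$ as $a$ ranges over $(0,b)$. It thus interpolates between the linear and quadratic inequalities of [1].

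*Remark 2.* Exchanging successes and failures gives $\theta^*(a,b)=\theta(1-b,1-a)$ for $a\ge\frac45$.

*Remark 3.* For small $\varepsilon$, the worst pairs have $n$ of order $\log(1/\varepsilon)$. If $n/L$ is small enough, (1) gives an exponent close to 2. If $n/L$ is large enough, Proposition 1 does.

### C. Example: Intervals With a Smaller Exponent

Fix $q$ with $\frac{3-\sqrt5}2<q<\frac12$. We show that $\theta^*(a,b)<\theta(a,b)$ for all sufficiently short intervals containing $q$.

Let $\rho=q/(1-q)<1$ and $A_0(z)=(z^{k+1}-(-\rho)^{k+1})/(z+\rho)$. On the unit circle,
$$|(1-q+qz)A_0(z)|\le M_0\triangleq(1-q)(1+\rho^{k+1}).$$
Since $(1-q)^2<q$, we can fix $k\ge1$ with $M_0^2<q$. The zeros of $A_0$ satisfy $\operatorname{Re}x>\frac12$.

For $b<\frac12$, apply Lemma 3 to $(A_0/A_0(1))^m$ with $s=1$ and $s=0$. Then add $m$ Bernoulli$(q)$ summands to both sums. We get $n=(k+1)m+1$ and
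$$R=\pm\frac d2\,\tau^m(1-z)\bigl[(1-q+qz)A_0(z)\bigr]^m,$$
where $\tau>0$ does not depend on $m$, and $\log(1/\tau)=k\log(1/d)+O(1)$ as $d\to0$.

Parseval's identity gives $\varepsilon\le d\sqrt{n+1}\,(\tau M_0)^m$. Since $P(n),Q(n)\le b^n$, the Hellinger bound gives $D(P\|Q)\ge c\,(\tau^2q^2b^{-k-1})^m$. Letting $m\to\infty$ in (2), and then $d\to0$, we obtain
$$\liminf_{d\to0}\,(2-\theta^*)\log\frac1d\ge\log\frac1q+\frac1k\log\frac q{M_0^2}>\log\frac1q.$$
In contrast, the identity (22), which holds for every interval, gives $(2-\theta)\log(1/d)\to\log(1/q)$.

## V. A Reverse Pinsker Inequality for Arbitrary Intervals

**Theorem 3.** There is an absolute constant $c_*>0$ such that, for $0<a<\frac12$,
$$1+c_*\sqrt a\le\theta^*(a,1-a)\le1+\sqrt{2a}.$$
Consequently, $1<\theta^*(a,b)<2$ whenever $0<a<b<1$.

*Proof.* The upper bound follows from Theorem 1 and (10). The last assertion follows from the lower bound and Theorem 1, since every interval lies in a symmetric one.

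For the lower bound, consider a short pair with $b=1-a$. The constants $c_1,c_2,\dots$ below are absolute, and powers of $n$ are absorbed by taking $\varepsilon$ small. By Lemma 2(i),
$$|G_P|\le2|G_Q|\quad\text{and}\quad|R|\le16n|\psi||G_Q|\qquad(\operatorname{Re}z\ge0).\tag{25}$$

Fix $k$, write $t=t_k=e^s$, and put $\eta=\max_{|z|=t}|R(z)|/G_Q(t)\le3$. By (5), $|P(k)/Q(k)-1|\le7\sqrt n\,\eta$. So the points with $Q(k)<\varepsilon^2$ contribute at most $Cn^2\varepsilon^2$ to $\chi^2$. For the other points we prove that
$$\eta\le\varepsilon^{c_1\sqrt a}.\tag{26}$$
Their total contribution is then at most $7\sqrt n\,\varepsilon^{1+c_1\sqrt a}$, and the theorem follows from Proposition 1.

Let $\ell=\min\{1,\sqrt{L/(2K''(0))}\}$. By (4) and (11), $|\psi|\le\varepsilon^{1/3}$ on the arc $\{z=e^{iy}:|y|\le\ell\}$. Since $\varepsilon^2\le Q(k)\le G_Q(t)t^{-k}$ and $|K'''|\le K''$,
$$2L\ge sK'(s)-K(s)\ge K''(0)\int_0^{|s|}ue^{-u}\,du.\tag{27}$$

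*Case 1: $K''(0)\ge20L$.* Here (27) forces $|s|\le1$, and then $|s|\le5\ell$. Apply the two-constants theorem in the rectangle $|\operatorname{Re}\log z|<6\ell$, $|\operatorname{Im}\log z|<2\ell$. By scale invariance it gives $|\psi|\le\varepsilon^{c_2}$ at $z=te^{iy}$ for $|y|\le\ell$. For $|y|\ge\ell$, monotonicity in $|y|$, (25) and (4) give
$$\frac{|R(te^{iy})|}{G_Q(t)}\le3e^{-K''(s)\ell^2/5}\le3\varepsilon^{1/(10e)}.$$
Together with (25), these bounds prove (26).

*Case 2: $K''(0)<20L$.* Now $\ell>\frac17$. The two-constants theorem in $\operatorname{Re}z>0$ gives $|\psi|\le\varepsilon^{c_3}$ on $|z-1|\le\frac12$.

As a function of $w=\sqrt{z+a}$, $\psi$ is analytic in the right half-plane, and the last bound holds on $|w-w_1|\le\frac17$, where $w_1=\sqrt{1+a}$. Outside this disc the maximum principle gives
$$\log|\psi|\le-\frac{c_3L}{\log21}\log\Bigl|\frac{w+w_1}{w-w_1}\Bigr|.$$
If $|z|\le1$ and $\operatorname{Re}z\ge0$, then $\operatorname{Re}w\ge\sqrt a$, and the last logarithm is at least $\sqrt a/4$. The same argument applies in the variable $1/z$. With (25) we obtain
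$$|R(z)|\le\varepsilon^{c_4\sqrt a}\,G_Q(|z|)\qquad(\operatorname{Re}z\ge0).\tag{28}$$
This settles $k=0$ and $k=n$.

For the other $k$ there are two bounds on $\eta$. As in Case 1,
$$\eta\le\max\bigl\{\varepsilon^{c_4\sqrt a},\,3e^{-K''(s)/5}\bigr\}.$$
Also, on the annulus $|z|=e^{s+u}$, $|u|\le1$, the function $R(z)(t/z)^k/G_Q(t)$ has modulus at most
$$3e^{K(s+u)-K(s)-uK'(s)}\le3e^{K''(s)}.$$
By (28) and the two-constants theorem in this annulus, $\eta\le3e^{K''(s)}\varepsilon^{c_5\sqrt a}$. Use the second bound if $K''(s)\le\frac12c_5\sqrt a\,L$, and the first one otherwise. This proves (26). ∎

## VI. Extension to Rényi Divergences

**Theorem 4.** Let $0<a<b<1$, and let $\alpha_0>1$ be as in Proposition 1.

(i) For $0<\alpha\le\alpha_0$, Theorems 1–3 hold under their respective hypotheses with $D_\alpha$ in place of $D$. In Theorem 1 the conclusion reads $D_\alpha(P\|Q)\ge c\min\{\alpha,1\}\,\varepsilon^\theta$.

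(ii) For every sufficiently large $\alpha$, there are pairs in $\mathcal S_n(a,b)$, with $n\to\infty$, along which $|P-Q|\to0$ and $D_\alpha(P\|Q)\to\infty$.

*Proof.* The upper bounds above were proved for $D_{\alpha_0}\ge D_\alpha$. For the lower bound, monotonicity in the order and skew symmetry [14] give
$$D_\alpha\ge\min\{\alpha,1\}\,D_{1/2}\ge\min\{\alpha,1\}\sum_k\bigl(\sqrt{P(k)}-\sqrt{Q(k)}\bigr)^2.$$
This proves (i).

For (ii), let $q=(a+b)/2$ and $h=d/4$. Let $P_0$ and $Q_0$ have parameters $(q+2h,q-h,q-h)$ and $(q-2h,q+h,q+h)$. They have equal means and variances, and $P_0(3)-Q_0(3)=4h^3>0$. By the local limit theorem, their $m$-fold convolutions $P,Q$ satisfy $|P-Q|\to0$. The point $3m$ alone gives
$$D_\alpha(P\|Q)\ge m\Bigl(\log\frac{P_0(3)}{Q_0(3)}+\frac{\log P_0(3)}{\alpha-1}\Bigr),$$
and the bracket is positive for large $\alpha$. ∎

## Appendix: A Proof of Proposition 1

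*The likelihood ratio.* Let $\mu$ be the mean of $Q$. Given $k$, move the $q_i$ proportionally towards 1 or towards 0 to get $q_i'\in[0,1]$ with $\sum_i q_i'=k$ and $|q_i'-q_i|\le C|k-\mu|/n$. The Gibbs variational inequality gives, for all $t>0$,
$$k\log t-\log G_Q(t)\le\sum_iD\bigl(\mathrm{Ber}(q_i')\|\mathrm{Ber}(q_i)\bigr)\le\sum_i\frac{(q_i'-q_i)^2}{q_i(1-q_i)}\le\frac{C(k-\mu)^2}n.$$
Taking $t=t_k$ gives $Q(k)\ge cn^{-1/2}e^{-C(k-\mu)^2/n}$. Fourier inversion and (4), applied to $P$, give $P(k)\le Cn^{-1/2}$. So
$$P(k)/Q(k)\le Ce^{C(k-\mu)^2/n}.\tag{29}$$

*The tails.* If $\varepsilon\le1$, the two means differ by at most $3\sqrt n$. Otherwise Chebyshev's inequality would give $\varepsilon\ge\frac{14}9$. By Hoeffding's inequality, both laws assign mass at most $2e^{-2u^2}$ to $\{|k-\mu|\ge(u+3)\sqrt n\}$ for $u\ge0$. With (29), this shows that
$$\sum_kP(k)\bigl(P(k)/Q(k)\bigr)^{2(\alpha_0-1)}\le C\tag{30}$$
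for some $\alpha_0\in(1,2]$. The first assertion follows.

For $L\ge1$, both laws assign mass at most $2\varepsilon^8$ to the complement of $T=\{k:|k-\mu|\le5\sqrt{nL}\}$. The function $u^{\alpha_0}-1-\alpha_0(u-1)$ is at most $(\alpha_0-1)(u-1)^2$, and also at most $u^{\alpha_0}+1$. Use the first bound on $T$. Off $T$, use the second together with (30) and the Cauchy–Schwarz inequality. The result is
$$D_{\alpha_0}(P\|Q)\le\max_{k\in T}\Bigl|\frac{P(k)}{Q(k)}-1\Bigr|^2+C\varepsilon^4.\tag{31}$$

*A neighborhood of $z=1$.* Fix $A\ge1$, let $n\ge C_0L$, and take $Y=\sqrt{n/(\delta L)}$. By (8) and (11), $|\psi|\le\varepsilon^{1-\delta/8}/n$ on $E_Y$.

The domain $U_Y$ contains the disc of radius $Y$ about each point of $J$. Hence $v_Y\ge\log Y\ge\frac12\log(n/L)$. If $|z-1|\le A\sqrt{L/n}$ and $C_0\ge4A^2$, Lemma 1(i) gives $V_Y(x)\le C_1\triangleq\log(1+8A/\sqrt\delta)$.

Thus $\tau\triangleq V_Y(x)/v_Y\le2C_1/\log(n/L)$, which is at most $\delta/8$ when $C_0$ is large. Applying (12) with $h=0$,
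$$n|\psi|\le n^\tau\varepsilon^{(1-\delta/8)(1-\tau)}\le e^{2C_1}L\,\varepsilon^{1-\delta/4}.$$
For small $\varepsilon$ it follows that
$$|\phi|\le\varepsilon^{1-\delta/3}\qquad\text{when }|z-1|\le A\sqrt{L/n}.\tag{32}$$

*The central probabilities.* We have $K''(s)\ge cn$ for $|s|\le1$. So, when $C_0$ is large, $|t_k-1|\le C\sqrt{L/n}$ for $k\in T$. Split the integral in (5) at $|y|=A'\sqrt{L/n}$. Choose $A'$ and then $A$ large enough, depending only on $a$ and $b$.

On the inner part, the integrand is at most $2\varepsilon^{1-\delta/3}$ by (32). On the outer part it is at most $Ce^{-cny^2}$, by (4) and the bound $G_P(t_k)\le2G_Q(t_k)$ from (32). The outer integral is therefore at most $C\varepsilon/\sqrt n$. Hence
$$|P(k)/Q(k)-1|\le C\sqrt L\,\varepsilon^{1-\delta/3}\qquad(k\in T),$$
and (31) gives $D_{\alpha_0}(P\|Q)\le\varepsilon^{2-\delta}$ for small $\varepsilon$. ∎
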